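# How many helpful edges erase the advantage of bottom-up in hierarchical community detection?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hierarchical stochastic block model, the communities at an intermediate depth are easier to recover exactly if one first learns the communities below them. We ask whether this advantage survives edits that only reinforce the target communities, and how many such edits remove it. The answer is of order $\log^2N$, in a graph with $N$ nodes and order $N\log N$ edges. For every fixed hierarchy and every budget of $\beta\log^2N$ edits, we determine the sharp threshold for exact recovery. It is the value of an optimal transport problem, and one polynomial-time algorithm attains it for all $\beta$. On balanced trees, the threshold moves continuously from the bottom-up threshold to the condition known for top-down algorithms, and reaches it at an explicit finite $\beta^*$. Further edits, however numerous, do not move it. The top-down condition is thus an information-theoretic threshold in its own right.

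## 1 Introduction

The communities of a network are often nested, and one may be interested in a coarse level of this hierarchy only. A *top-down* algorithm reaches that level by splitting the graph recursively, without looking further down. A *bottom-up* algorithm estimates the finest communities and merges them.

Dreveton, Kuroda, Grossglauser and Thiran [DKGT23] compared the two strategies on the *hierarchical stochastic block model* (HSBM). On a balanced tree, they showed that exact recovery at depth $q$ has a sharp threshold $J_q^{\rm bu}=1$, which a bottom-up method attains. The guarantee for recursive spectral bi-partitioning [LLB+22, Lei19] involves a strictly smaller quantity $J_q^{\rm td}$. The gap arises because a node that has equally many neighbours in two large communities can still be classified by looking at the sub-communities of these neighbours.

We ask how solid this extra information is. Following Feige and Kilian [FK01], we let an adversary add edges inside the communities to be recovered and delete edges between them. Such edits appear helpful, and in the planted partition model no number of them changes the exact recovery threshold [HWX16, PW15].

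In a hierarchy, $\Theta(\log^2N)$ of them are enough. The adversary picks one borderline node and disguises its neighbours. Each of these $\Theta(\log N)$ neighbours receives $\Theta(\log N)$ new edges, after which it could belong to either of two sub-communities. We prove that the best attack of this form is optimal among all attacks, up to a factor $1+o(1)$ in the budget. For a balanced tree, exact recovery is possible when the quantity below exceeds $1$, and impossible when it is less than $1$.

| Number of helpful edits | Deciding quantity |
|---|---|
| $o(\log^2N)$ | $J_q^{\rm bu}$ |
| $\beta\log^2N$, with $0<\beta<\beta_q^*$ | $J_q(\beta)$, strictly decreasing in $\beta$ |
| at least $\beta_q^*\log^2N$, or unlimited | $J_q^{\rm td}$ |

Section 2 defines the model. Section 3 gives the threshold and the algorithm for an arbitrary HSBM, and Section 4 treats balanced trees. Section 5 compares these results with earlier work. The proofs are in the appendices.

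**Notations.** We write $\ell=\log N$, $x\wedge y=\min(x,y)$, $x\vee y=\max(x,y)$ and $x_+=x\vee0$. The all-ones vector is $\mathbf 1$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The Poisson rate function is $h(x;m)=x\log(x/m)-x+m$. An event holds *whp* if its probability tends to $1$.

## 2 Hierarchical Block Models with Helpful Edits

### 2.1 Model and Adversary

Let $\mathcal T$ be a rooted binary tree with leaf set $\mathcal L$, and let $K=|\mathcal L|$. Let $\pi$ be a positive probability vector on $\mathcal L$, and let $a:\mathcal T\to(0,\infty)$ increase strictly from parent to child. None of these depends on $N$. Each node $i\in[N]$ independently receives a label $z_i$ with law $\pi$. In the graph $G$, two nodes with labels $c$ and $w$ are adjacent with probability
$$p_{cw}=a(\mathrm{lca}(c,w))\,\ell/N,$$
independently of other pairs, where $\mathrm{lca}$ is the lowest common ancestor.

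The *profile* $x_v$ of a node $v$ lists its number $x_v(w)$ of $G$-neighbours of each label $w$. If $z_v=c$, it is typically close to $\ell m_c$, where
$$m_c=(m_{cw})_{w\in\mathcal L},\qquad m_{cw}=\pi_w\,a(\mathrm{lca}(c,w)).$$

Fix a depth $q\ge1$. Write $c\sim w$ if $c=w$ or if $\mathrm{lca}(c,w)$ has depth at least $q$. The *classes* of this equivalence relation divide the nodes into the *super-communities* at depth $q$. *Exact recovery* means finding this partition whp. The tree structure gives
$$m_{cw}=m_{c'w}\ \text{ if } c\sim c',\ w\not\sim c,\qquad\quad m_{cw}>m_{c'w}\ \text{ if } c\not\sim c',\ w\sim c. \tag{1}$$

**Definition 1.** A *helpful edit* adds an edge $ij$ with $z_i\sim z_j$, or deletes an edge $ij$ with $z_i\not\sim z_j$. An *adversary with budget $B$* sees $(z,G)$ and makes at most $B$ helpful edits, possibly at random. The estimator sees only the resulting graph $H$.

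Some restriction on the edits is necessary, since $O(\ell)$ arbitrary edits can isolate a node.

### 2.2 Bottom-up and Top-down Thresholds

In the *binary tree SBM* (BTSBM), all $K=2^d$ leaves have depth $d$ and $\pi$ is uniform. The function $a$ equals $a_k$ at depth $k$, and we write $p_k=a_k\ell/N$. The fraction of leaves whose lowest common ancestor with a given leaf has depth $k$ is $\omega_k=2^{-k-1}$ for $k<d$, and $\omega_d=2^{-d}$. Put $\bar a_q=2^q\sum_{k=q}^d\omega_ka_k$ and
$$J_q^{\rm bu}=\sum_{k=q}^d\omega_k\big(\sqrt{a_k}-\sqrt{a_{q-1}}\big)^2,\qquad J_q^{\rm td}=2^{-q}\big(\sqrt{\bar a_q}-\sqrt{a_{q-1}}\big)^2 .$$
Without an adversary, exact recovery is possible if $J_q^{\rm bu}>1$ and impossible if $J_q^{\rm bu}<1$ [DKGT23]. Recursive spectral bi-partitioning succeeds if $J_k^{\rm td}>1$ for all $k\le q$ [Lei19].

## 3 Exact Recovery under a Budget

### 3.1 The Threshold

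Two quantities determine the threshold. The first is
$$R_b(y)=\sum_{w\sim b}h(y_w\wedge m_{bw};m_{bw})+\sum_{w\not\sim b}h(y_w\vee m_{bw};m_{bw}),\qquad y\in\mathbb R_+^{\mathcal L}.$$
Roughly $N^{1-R_b(y)}$ nodes of label $b$ have a profile that helpful edits can turn into $\ell y$. The function $R_b$ is convex, and $\frac12$-Hölder on bounded sets. It is non-increasing in the coordinates $w\sim b$ and non-decreasing in the others.

The second is defined for $c\sim c'$ by
$$\tau(c,c')=\sum_w(m_{c'w}-m_{cw})_+ .$$
A typical node of label $c$ needs about $\ell\,\tau(c,c')$ new edges before it could also be an edited node of label $c'$. We have $\tau(c,c')>0$ when $c\ne c'$. By (1), only the terms $w\sim c$ contribute.

A *plan* is a non-negative matrix $\gamma=(\gamma_{cc'})_{c,c'\in\mathcal L}$ with $\gamma_{cc'}=0$ unless $c\sim c'$. It describes two readings of one neighbourhood: $\ell\gamma_{cc'}$ neighbours have label $c$ in the first reading and $c'$ in the second. The adversary must be able to afford both readings, so we set
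$$\mathrm{cost}(\gamma)=\max\Big\{\sum_{c,c'}\gamma_{cc'}\tau(c,c'),\ \sum_{c,c'}\gamma_{cc'}\tau(c',c)\Big\}$$
and
$$J_q(\beta)=\min_{b\not\sim b'}\ \min_{\mathrm{cost}(\gamma)\le\beta}\ \max\big\{R_b(\gamma\mathbf 1),\,R_{b'}(\gamma^{\top}\mathbf 1)\big\}. \tag{2}$$
No class contains both $b$ and $b'$. Hence the sublevel sets of the objective are compact, and the minimum is attained.

**Theorem 1.** *Consider an HSBM and a budget $B$ with $B/\log^2N\to\beta\in[0,\infty)$.*

*(i) Suppose that $J_q(\beta)<1$ and $B/\log N\to\infty$. There is an adversary with budget $B$ against which every estimator finds the super-communities with probability at most $\frac12+o(1)$.*

*(ii) Suppose that $J_q(\beta)>1$. Then whp $G$ is such that Algorithm 1 returns the super-communities on every graph $H$ obtained from $G$ by at most $B$ helpful edits.*

We prove Theorem 1 in Appendix A. Algorithm 1 runs in polynomial time. It uses the parameters $(\mathcal T,\pi,a)$, but not the budget.

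### 3.2 An Optimal Algorithm

The degree-profiling algorithm of [AS15] estimates all labels and then classifies each node from the labels of its neighbours. Here a neighbour may be compatible with several labels. We therefore consider all readings of a neighbourhood, and choose the plausible reading that requires the fewest edits.

Let $t=\ell^{0.95}$, $\varepsilon=1/\log\ell$ and $M=6\max a+2$. Consider a labelling $\hat z:[N]\to\mathcal L\cup\{\bot\}$, where $\bot$ means "unlabelled". Let $y_j(w)$ be the number of $H$-neighbours of $j$ labelled $w$. A vector $y$ *supports* a leaf $c$ if
$$y(w)\ge\ell m_{cw}-3t\ \text{ for } w\sim c,\qquad y(w)\le\ell m_{cw}+3t\ \text{ for } w\not\sim c .$$
By (1), for large $N$ the leaves supported by one vector lie in one class. If $y_j$ supports some leaf, we call $j$ a *witness*, and we call this class its *apparent class*.

Let $\Gamma(v)$ be the set of witnesses adjacent to $v$ in $H$. Let $y_j^v$ be computed like $y_j$, but without counting the neighbours in $\Gamma(v)$. An *explanation* of $v$ consists of a leaf $b$ and a map $\varphi$ from a subset of $\Gamma(v)$ to $\mathcal L$ such that:

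- **(E1)** both $y_j$ and $y_j^v$ support $\varphi(j)$, for each $j\in\mathrm{dom}\,\varphi$;
- **(E2)** $\mathrm{dom}\,\varphi$ misses at most $t$ nodes of $\Gamma(v)$ whose apparent class is not that of $b$;
- **(E3)** $R_b(n_\varphi/\ell)\le1+\varepsilon$, where $n_\varphi(w)=|\varphi^{-1}(w)|$.

The *price* of the explanation is
$$\sum_{j\in\mathrm{dom}\,\varphi}\ \sum_{w\sim\varphi(j)}\big(y_j^v(w)-\ell m_{\varphi(j)w}\big)_+ .$$
Using $y_j^v$ here ensures that no added edge is charged twice.

> **Algorithm 1: Two-hop profiling.**
>
> **Input:** the adjacency matrix $A^H$ of $H$.
>
> 1. Let $\hat P$ be the Frobenius projection of $A^H$ onto $\{X\succeq0:\ X_{ii}\le\max p_{cw}\text{ for all }i\}$. Cluster its rows by a constant-factor approximation of $K$-means. Name the clusters by leaves so that their proportions and the block averages of $N\hat P/\ell$ are closest, in maximum norm, to $\pi$ and $a(\mathrm{lca}(\cdot,\cdot))$.
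> 2. Call a node *crowded* if it shares at least $\ell^{3/4}$ $H$-neighbours with another node. Apply the following update to all nodes simultaneously, $\lceil\ell\rceil+2$ times: set $\hat z_j=c$ if $j$ is not crowded and $\|y_j-\ell m_c\|_\infty\le3t$, and set $\hat z_j=\bot$ if no leaf qualifies.
> 3. Freeze $\hat z$. If $|\Gamma(v)|>3M\ell$, assign $v$ to the most frequent apparent class in $\Gamma(v)$. Otherwise, find an explanation $(b,\varphi)$ of least price and assign $v$ to the class of $b$. If there is no explanation, assign $v$ arbitrarily.

Step 3 examines at most $K(K+1)^{3M\ell}=N^{O(1)}$ candidates per node.

## 4 From the Bottom-up to the Top-down Threshold

### 4.1 Finite Budgets

Consider a BTSBM with $1\le q<d$. If $\mathrm{lca}(c,c')$ has depth $k\ge q$, then $\tau(c,c')$ equals
$$\tau_k=\sum_{j>k}\omega_j(a_j-a_k).$$
This decreases with $k$, so $\tau$ is an ultrametric on each class.

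**Theorem 2.** *For a BTSBM and every $\beta\ge0$,*
$$J_q(\beta)=\max_{f_q,\dots,f_d\ge0}\Big\{\sum_{k=q}^d\omega_k\big[a_k(1-e^{-f_k})+a_{q-1}(1-e^{f_k})\big]-\frac\beta2\max_{q\le k<j\le d}\frac{|f_j-f_k|}{\tau_k}\Big\}. \tag{3}$$
*This function is convex and continuous, and $J_q(0)=J_q^{\rm bu}$. It decreases strictly on $[0,\beta_q^*]$ and equals $J_q^{\rm td}$ on $[\beta^*_q,\infty)$, where*
$$\beta_q^*=2\sqrt{\frac{a_{q-1}}{\bar a_q}}\ \sum_{k=q}^{d-1}\omega_k\,\tau_k\,(\bar a_q-a_k)_+ .$$
*If $J_q^{\rm td}<1$ and $\beta>\beta_q^*$, the adversary of Theorem 1(i) can be chosen to add edges only.*

The proof is in Appendix B.1. In (3), one can read $f_k$ as the weight of a vote from a neighbour at level $k$ of the tree. At $\beta=0$ the best weights are half the log-likelihood ratios, and they depend on the fine labels. The adversary penalises the Lipschitz constant of the weights. From $\beta_q^*$ onwards the best weights are constant, which is the majority vote.

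**Example 1.** For $d=2$ and $q=1$,
$$\beta_1^*=\frac{(a_2-a_1)^2}{16}\sqrt{\frac{2a_0}{a_1+a_2}} .$$

**Example 2.** Take $(a_0,a_1,a_2,a_3)=(2.2,\,2.5,\,3,\,25)$, a choice that appears in [DKGT23]. Since $J_3^{\rm bu}\approx1.33$, all eight leaf communities can be recovered exactly from $G$. At depth $1$ we have $J_1^{\rm bu}\approx1.56$, $J_1^{\rm td}\approx0.96$ and $\beta_1^*\approx6.13$. After $6.2\log^2N$ suitable edges are added inside the two halves, not even the two halves can be recovered exactly.

### 4.2 Unlimited Budget

A much larger budget lets the adversary hide the sub-communities altogether, so that Algorithm 1 no longer applies. Nevertheless, the threshold does not move. Consider the program
$$\text{maximise }\langle A^H-p_d\mathbf 1\mathbf 1^\top,X\rangle\quad\text{subject to}\quad X\succeq2^{-q}\mathbf 1\mathbf 1^\top,\quad X_{ii}=1,\quad X_{ij}\ge0. \tag{4}$$
Let $X^*_{ij}=1$ if $z_i\sim z_j$, and $X^*_{ij}=0$ otherwise.

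**Theorem 3.** *Consider a BTSBM with $J_q^{\rm td}>1$. Whp, $X^*$ is the unique solution of (4) for every $H$ obtained from $G$ by any number of helpful edits.*

The proof is in Appendix B.2. Together with Theorems 1(i) and 2, this shows that $J_q^{\rm td}=1$ is the sharp threshold for every budget $B\ge\beta_q^*\log^2N$.

## 5 Discussion

### 5.1 Previous Work on Helpful Edits

Helpful edits are usually called *monotone*. In the planted partition model, semidefinite programs reach the exact recovery threshold in spite of them [HWX16, PW15], and the optimal error exponent can also be attained [LM22]. Moitra, Perry and Wein [MPW16] showed that a linear number of helpful deletions can shift the *weak* recovery threshold at constant degree. Other work studies which spectral methods tolerate helpful edits [BJK+24], and the accuracy attainable at constant degree under arbitrary edge corruptions [HHM+26].

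The closest result is due to Perry and Wein [PW15, Section 4.4]. They give a three-community model in which helpful changes to the edge probabilities destroy exact recovery, by making two communities interact with the third in the same way. Formula (2) accounts for this effect already at $\beta=0$, since a plan may vanish on the other classes. The effect studied here is different. It occurs with only two target communities, and it needs no edit at the node that is lost. To our knowledge, neither the scale $\log^2N$ nor a sharp threshold as a function of the number of helpful edits was known.

Several of our tools are borrowed. Optimal transport appears in adversarial hypothesis testing in the work of Barni and Tondi [BT16], where the distortion measure is part of the model; here $\tau$ is derived from the graph. Step 1 of Algorithm 1 follows the ideas of [GV16, LR15]. Program (4) is a rescaling of Program 5 in [PW15] with a different penalty. Our certificate follows the pattern of theirs, adapted to communities with internal structure.

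### 5.2 The Meaning of the Top-down Condition

The quantity $J_q^{\rm td}$ arose in a sufficient condition for one algorithm [Lei19]. The authors of [DKGT23] observed that it can increase with $q$, although finer communities should be harder to recover. Our results explain this. The condition $J_q^{\rm td}=1$ is the threshold against edits that help depth $q$, and such edits need not help any other depth. In Example 2 we have $J_2^{\rm td}\approx1.17$. Depth $2$ therefore survives all of its helpful edits, whereas depth $1$ does not.

There is also a consequence for the unedited model. Call an algorithm *monotone* if success on $G$ implies success after any helpful edits. By Theorems 1(i) and 2, no monotone algorithm achieves exact recovery on the plain BTSBM when $J_q^{\rm td}<1$. We make no claim about the robustness of recursive spectral bi-partitioning itself.

## 6 Conclusion

The sub-communities of a hierarchy do help to recover the communities above them, but the help that a given node receives is carried by its $\Theta(\log N)$ neighbours. Disguising these takes $\Theta(\log^2N)$ helpful edges, and we have determined the exact trade-off. On balanced trees, what remains afterwards is precisely the top-down threshold. We have not treated the critical case $J_q(\beta)=1$, nor unlimited budgets on unbalanced trees.

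## Appendix A. Proofs for Section 3

Throughout, $N$ is large, and constants may depend on the model and on $\beta$. Call $z$ *balanced* if each label $w$ occurs $N\pi_w\pm N^{2/3}$ times. This fails with probability $e^{-\Omega(N^{1/3})}$. Let $z$ be balanced, and let $k$ be a vector of non-negative integers of size $O(\ell)$. The Poisson approximation of the binomial and Stirling's formula give, uniformly,
$$\mathbb P(x_v=k\mid z)=(1+o(1))\prod_w\mathbb P\big(\mathrm{Poi}(\ell m_{z_vw})=k_w\big)=\exp\Big(-\ell\sum_wh(k_w/\ell;m_{z_vw})+O(\log\ell)\Big). \tag{5}$$

### A.1 Proof of Theorem 1(i)

We use the fact that a profile which occurs many times can be planted once more without being noticed.

**Lemma 1.** *Let $k,k^0$ be vectors of non-negative integers of size $O(\ell)$, with $\limsup\sum_wh(k_w/\ell;m_{bw})<1$. Generate $(z,G)$ as follows. A uniform node $v$ receives the label $b$. For each $w$, it receives $k_w$ neighbours of label $w$, and $k_w^0$ of its non-neighbours receive the label $w$. All these nodes are distinct and uniformly chosen, and $v$ has no other neighbours. The remaining labels, and all pairs not containing $v$, are sampled as in the HSBM. Then the law of $(z,G)$ is within $o(1)$ of the HSBM in total variation.*

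*Proof of Theorem 1(i).* Take $b\not\sim b'$ and a plan $\gamma$ of cost at most $\beta$ for which both rates in (2) are below $1$. If $\beta>0$, we may shrink $\gamma$ slightly so that its cost is below $\beta$. If $\beta=0$, then $\gamma$ is diagonal. Put $n_{cc'}=\lfloor\ell\gamma_{cc'}\rfloor$ and
$$k_w=\begin{cases}\big(\sum_{c'}n_{wc'}\big)\wedge\lfloor\ell m_{bw}\rfloor&\text{if }w\sim b,\\[2pt] \big(\sum_{c'}n_{wc'}\big)\vee\lfloor\ell m_{bw}\rfloor&\text{if }w\not\sim b.\end{cases}$$
Define $k'$ in the same way from $b'$ and the column sums. Both $(b,k)$ and $(b',k')$ satisfy the hypothesis of Lemma 1. We now build $(z,G)$, $(z',G')$ and $H$ on one probability space.

*Labels.* Choose uniformly a node $v$ and disjoint sets $S_{cc'}$, $T_w$, $T'_w$ of other nodes. Their sizes are $|S_{cc'}|=n_{cc'}$, $|T_w|=k_w-\sum_{c'}n_{wc'}$ for $w\not\sim b$, and $|T'_w|=k'_w-\sum_cn_{cw}$ for $w\not\sim b'$. Let $S=\bigcup S_{cc'}$. The pair of labels $(z,z')$ is $(b,b')$ at $v$, $(c,c')$ on $S_{cc'}$, and $(w,w)$ on $T_w$ and $T'_w$. Elsewhere $z=z'$ is sampled independently from $\pi$.

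*Edges at $v$.* In $H$, the neighbourhood of $v$ is $S$. In $G$, for $w\sim b$, the node $v$ is adjacent to $k_w$ random nodes of $S$ with $z$-label $w$. For $w\not\sim b$, it is adjacent to all nodes of $S$ with $z$-label $w$, and to $T_w$. The edges of $G'$ at $v$ are defined symmetrically. In both cases, $O(\ell)$ helpful edits turn the neighbourhood of $v$ into $S$.

*Other edges.* Take independent uniform variables $\xi_{ij}\in[0,1]$. Put $ij$ in $G$ if $\xi_{ij}\le p_{z_iz_j}$, in $G'$ if $\xi_{ij}\le p_{z'_iz'_j}$, and in $H$ if it belongs to either graph.

Away from $v$ we have $z_i\sim z_i'$, so by (1) the graphs $G$ and $G'$ differ there only inside super-communities. Hence $H$ is a helpful modification of both $(z,G)$ and $(z',G')$. Given balanced labels, the number of edges added to $G$ away from $v$ is a sum of independent Bernoulli variables with mean
$$\ell^2\sum_{c,c'}\gamma_{cc'}\tau(c,c')+o(\ell^2).$$
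The same holds for $G'$ with $\tau(c',c)$. If $\gamma$ is diagonal, no such edge is added. By Chebyshev's inequality, both modifications whp respect the budget.

*Conclusion.* The first adversary samples $H$ from its conditional law given $(z,G)$ in this coupling. It does nothing if this law is undefined or if the sample exceeds the budget. The second adversary does the same with $(z',G')$. By Lemma 1, on an HSBM they produce the laws of $(z,H)$ and $(z',H)$, up to $o(1)$ in total variation.

The partitions defined by $z$ and $z'$ differ whp, because $v$ changes class and no other node does. The success probabilities of any estimator against the two adversaries therefore add up to at most $1+o(1)$. Choosing one adversary by a fair coin proves the claim. ∎

*Proof of Lemma 1.* Let $F_v$ be the event $\{z_v=b,\ x_v=k\}$, and let $Z=\sum_v\mathbf 1_{F_v}$. By (5), $\mathbb EZ\ge N^{\Omega(1)}$, and $\mathbb E[Z\mid z]=(1+o(1))\mathbb EZ$ uniformly over balanced $z$.

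Fix such a $z$ and two nodes $v,v'$ of label $b$. The events $F_v$ and $F_{v'}$ are independent given the state of the pair $vv'$. Their covariance is thus $p_{bb}(1-p_{bb})(P_1-P_0)^2$, where $P_1$ and $P_0$ are the probabilities of $F_v$ with and without this edge. The ratio of consecutive binomial probabilities gives $P_1/P_0=O(k_b/\ell)=O(1)$. Hence
$$\mathrm{Var}(Z\mid z)=O(\mathbb EZ)+O(\ell/N)(\mathbb EZ)^2,$$
and so $\mathbb E|Z/\mathbb EZ-1|\to0$. The HSBM is therefore within $o(1)$ of its tilt by $Z/\mathbb EZ$. This tilt amounts to choosing $v$ uniformly and conditioning on $F_v$.

Under this conditioning, the non-neighbours of $v$ have independent labels with law proportional to $\pi_w(1-p_{bw})$. Replacing this law by $\pi$ costs $O(N(\ell/N)^2)=o(1)$ in squared Hellinger distance. Finally, forcing a uniformly chosen one of $n$ independent labels to equal $w$ has likelihood ratio $\mathrm{Bin}(n,\pi_w)/(n\pi_w)$. It thus costs $O(n^{-1/2})$ in total variation, and we do this $O(\ell)$ times with $n\sim N$. ∎

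### A.2 Properties of the Unedited Graph

Let $A$ be the adjacency matrix of $G$, and let $P=(p_{z_iz_j})_{i,j}$, diagonal included. Call $j$ *atypical* if $\|x_j-\ell m_{z_j}\|_\infty>t$. Let $\mathcal A$ be the set of atypical nodes.

**Lemma 2.** *Whp, $z$ is balanced and the following hold.*

- **(G1)** $\|A-P\|=O(\sqrt\ell)$.
- **(G2)** *Any two nodes have at most two common $G$-neighbours.*
- **(G3)** *Every node $v$ has $G$-degree at most $M\ell$, and $R_{z_v}(x_v/\ell)\le1+\varepsilon/2$.*
- **(G4)** *$|\mathcal A|\le N/\ell^2$, and every node has at most $\sqrt\ell$ $G$-neighbours in $\mathcal A$.*

*Proof.* Condition on a balanced $z$. Theorem 5.2 of [LR15] states that $\|A-\mathbb EA\|=O(\sqrt D)$ whp if the edges are independent, have probabilities at most $D/N$, and $D=\Omega(\log N)$. This gives (G1). The expected number of copies of $K_{2,3}$ is $O(N^5(\ell/N)^6)=o(1)$, which gives (G2).

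The degree bound follows from Chernoff's inequality. It leaves $O(\ell^K)$ possible profiles. Since $R_c(y)\le\sum_wh(y_w;m_{cw})$, equation (5) shows that the rest of (G3) fails with probability at most $N^{-\varepsilon/2}\ell^{O(1)}=o(1)$.

By Bernstein's inequality, a profile deviates by more than $t/2$ with probability $e^{-\Omega(\ell^{0.9})}$. Markov's inequality then bounds $|\mathcal A|$. Next, fix $v$ and $s=\lceil\sqrt\ell\rceil$ other nodes. Ignoring the pairs among these $s+1$ nodes changes each profile by at most $s<t/2$. It also makes the profiles independent of each other and of those pairs. The last claim therefore fails with probability at most $N\,O(\ell)^s\,e^{-\Omega(s\ell^{0.9})}=o(1)$. ∎

The rest of Appendix A is deterministic. We assume the conclusions of Lemma 2, that $J_q(\beta)>1$, and that $H$ results from at most $B=O(\ell^2)$ helpful edits. All bounds are uniform in $H$.

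If $|S|=O(N/\sqrt\ell)$, then the entries of $P\mathbf 1_S$ are $O(\sqrt\ell)$. By (G1), $\|(A-P)\mathbf 1_S\|^2=O(\ell|S|)$. Hence, for such $S$ and all $s\ge\ell^{2/3}$,
$$\#\{j:\ j\text{ has at least }s\ G\text{-neighbours in }S\}=O(\ell|S|/s^2). \tag{6}$$

### A.3 Steps 1 and 2 of the Algorithm

**Lemma 3.** *Step 1 mislabels $O(N/\sqrt\ell)$ nodes, up to a permutation of $\mathcal L$ that preserves $\pi$, $a(\mathrm{lca}(\cdot,\cdot))$ and $\sim$.*

*Proof.* For $u\in\mathcal T$, let $C_u$ be the set of nodes whose label lies in the subtree rooted at $u$. Since $a$ is increasing, $P$ is a positive combination of the matrices $\mathbf 1_{C_u}\mathbf 1_{C_u}^\top$. Hence $P$ lies in the convex set onto which we project, and
$$\|\hat P-P\|_F^2\le\langle A^H-P,\hat P-P\rangle\le\|A-P\|(\mathrm{tr}\,\hat P+\mathrm{tr}\,P)+4B\max p_{cw}=O(\ell^{3/2}).$$
The matrix $P$ has only $K$ distinct rows. So the matrix $\tilde P$ of $K$-means centres also satisfies $\|\tilde P-P\|_F^2=O(\ell^{3/2})$.

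Rows of $P$ with different labels are at squared distance $\Theta(\ell^2/N)$. Thus all but $O(N/\sqrt\ell)$ rows of $\tilde P$ are within a third of the smallest such distance from their true row. Among these rows, different labels have different centres. As there are only $K$ centres, equal labels have equal centres.

The correct naming has discrepancy $o(1)$. A naming has discrepancy $\Omega(1)$ unless it differs from the correct one by a permutation preserving $\pi$ and $a(\mathrm{lca}(\cdot,\cdot))$. Such a permutation preserves the family of non-empty sets $\{w:a(\mathrm{lca}(c,w))\ge s\}$. These are the leaf sets of the subtrees, so it preserves $\sim$. ∎

We may assume that this permutation is the identity. After $r$ updates in Step 2, we use three sets:

- $E_r$ is the set of nodes with $\hat z_j\ne z_j$;
- $W_r$ is the set of nodes with $\hat z_j\ne\bot$ and $\hat z_j\not\sim z_j$;
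- $D_r$ is the set of nodes with more than $t$ $G$-neighbours in $E_r$.

We drop the index for the final labelling. An *added neighbour* is one joined by an edge of $H$ that is not in $G$. Suppose that $j\notin D_r$ has at most $t$ added neighbours in $W_r$. No edge inside a super-community is deleted, and every added neighbour has the true class of $j$. Therefore
$$y_j(w)\ge x_j(w)-t\ \text{ for }w\sim z_j,\qquad y_j(w)\le x_j(w)+2t\ \text{ for }w\not\sim z_j. \tag{7}$$

**Lemma 4.** *We have $|E\setminus\mathcal A|=O(\ell^{1.5})$ and $|D|,|W|=O(\ell^{0.6})$. The apparent class of every witness outside $D$ is its true class.*

*Proof.* Call a node *heavy* if more than $t$ edits touch it. There are $O(\ell^{1.05})$ heavy nodes.

Let $N_i^+$ be the set of added neighbours of $i$. By (G2), a crowded node has at least $\ell^{3/4}/3$ added neighbours, or at least $\ell^{3/4}/3$ $G$-neighbours in some $N_i^+$. Since $\sum_i|N_i^+|\le2B$, equation (6) shows that there are $O(\ell^{1.5})$ crowded nodes.

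*The errors contract.* Suppose that $j\notin D_r$ is neither atypical, heavy nor crowded. Then $\|y_j-x_j\|_\infty\le2t$, so the next update labels $j$ correctly. By (G4) and (6), $|D_r|=O(\ell^{-0.9})\,|E_r\setminus\mathcal A|$ as long as $|E_r\setminus\mathcal A|=O(N/\sqrt\ell)$. Starting from Lemma 3, we obtain by induction
$$|E_{r+1}\setminus\mathcal A|\le O(\ell^{1.5})+O(\ell^{-0.9})\,|E_r\setminus\mathcal A| .$$
For $r\ge r_0=\lceil\ell\rceil$, this gives $|E_r\setminus\mathcal A|=O(\ell^{1.5})$ and $|D_r|=O(\ell^{0.6})$.

*If (7) holds, then $y_j$ supports no leaf $c\not\sim z_j$.* Otherwise,
$$x_j(w)\ge\ell m_{cw}-5t\ \text{ for }w\sim c,\qquad x_j(w)\le\ell m_{cw}+4t\ \text{ for }w\sim z_j.$$
Let $\gamma$ be the diagonal plan with $\gamma_{ww}=m_{cw}$ on these two classes and zero elsewhere. It has cost $0$, and $R_c(\gamma^\top\mathbf 1)=0$. By the monotonicity and continuity of $R_{z_j}$, and by (G3),
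$$R_{z_j}(\gamma\mathbf 1)\le R_{z_j}(x_j/\ell)+o(1)\le1+o(1).$$
This contradicts $J_q(\beta)>1$.

*Few nodes are labelled in a wrong class.* A node receives the label $c$ only if $y_j$ supports $c$. Hence every node of $W_{r+1}\setminus D_r$ is not crowded and has more than $t$ added neighbours in $W_r$. In particular it is heavy, so $|W_{r_0+1}|=O(\ell^{1.05})$.

If $s$ nodes that are not crowded each have more than $t$ $H$-neighbours in $W_{r_0+1}$, inclusion–exclusion gives
$$|W_{r_0+1}|\ge st-s^2\ell^{3/4}/2 .$$
This fails for $s=\lceil2|W_{r_0+1}|/t\rceil+1=O(\ell^{0.1})$, because then $s\ell^{3/4}=o(t)$. Thus
$$|W|=|W_{r_0+2}|\le|D_{r_0+1}|+O(\ell^{0.1})=O(\ell^{0.6}).$$
Since $|W|<t$, the bounds (7) hold in the final labelling for every $j\notin D$. The last claim follows. ∎

### A.4 Proof of Theorem 1(ii)

*Proof.* Fix a node $v$. Suppose first that $|\Gamma(v)|>3M\ell$. All but $M\ell$ nodes of $\Gamma(v)$ are added neighbours, so they have the true class of $v$. By Lemma 4, this is the most frequent apparent class. From now on, let $|\Gamma(v)|\le3M\ell$.

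*The true label has a cheap explanation.* Call a $G$-neighbour $j$ of $v$ *regular* if $j\notin\mathcal A$ and $j$ has at most $t$ $G$-neighbours in $E\cup\Gamma(v)$. Apply (G4), and apply (6) to $(E\setminus\mathcal A)\cup\Gamma(v)$. This shows that only $O(\ell^{0.6})$ $G$-neighbours of $v$ are irregular. Let $\varphi(j)=z_j$ on the regular neighbours that remain adjacent to $v$ in $H$.

For such a node $j$, the definition of regularity and (7) give
$$y_j(w)\ge y_j^v(w)\ge x_j(w)-t\ \text{ for }w\sim z_j,\qquad y^v_j(w)\le y_j(w)\le x_j(w)+2t\ \text{ for }w\not\sim z_j .$$
Since $j\notin\mathcal A$, it is a witness, and (E1) holds.

A node counted in (E2), with $b=z_v$, is either an irregular $G$-neighbour or an added neighbour in $D$. So (E2) holds.

We have $n_\varphi\le x_v$ in all coordinates, and $n_\varphi(w)\ge x_v(w)-O(\ell^{0.6})$ for $w\sim z_v$. By (G3),
$$R_{z_v}(n_\varphi/\ell)\le1+\varepsilon/2+O(\ell^{-0.2}),$$
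which gives (E3).

The contribution of $j$ to the price is at most $2Kt$ plus the number of added edges from $j$ to the complement of $\Gamma(v)$. Each added edge is counted at most once. Hence $(z_v,\varphi)$ is an explanation of price at most $B+O(t\ell)=(\beta+o(1))\ell^2$.

*No wrong class has an explanation that is as cheap.* Suppose that $(b',\varphi')$ is one, with $b'\not\sim z_v$. Put
$$\gamma_{cc'}=\ell^{-1}\,\#\{j\in\mathrm{dom}\,\varphi\cap\mathrm{dom}\,\varphi':\ \varphi(j)=c,\ \varphi'(j)=c'\}.$$
By (E1), both labels of $j$ lie in its apparent class, so $\gamma$ is a plan. If $j$ is counted in $\gamma_{cc'}$, then $y_j^v$ supports $c'$. Its contribution to the price of $\varphi$ is therefore at least
$$\sum_{w\sim c}(\ell m_{c'w}-3t-\ell m_{cw})_+\ge\ell\,\tau(c,c')-3Kt .$$
Likewise, it contributes at least $\ell\,\tau(c',c)-3Kt$ to the price of $\varphi'$. Summing over $j$ gives $\mathrm{cost}(\gamma)\le\beta+o(1)$.

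Next, $\ell\gamma\mathbf 1\le n_\varphi$ in all coordinates. By (E2) for $\varphi'$, we also have $\ell(\gamma\mathbf 1)_w\ge n_\varphi(w)-t$ for $w\sim z_v$. Thus (E3) yields $R_{z_v}(\gamma\mathbf 1)\le1+o(1)$. Symmetrically, $R_{b'}(\gamma^\top\mathbf 1)\le1+o(1)$.

These plans have total mass at most $3M$. If this situation occurred for arbitrarily large $N$, a limit point would give $J_q(\beta)\le1$, a contradiction. Hence every node is assigned to its true class. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 2

*Proof. Reduction to one class.* Let $U$ and $U'$ be the classes of $b$ and $b'$. Setting $\gamma$ to zero on the other classes increases neither the cost nor the rates. The function $m\mapsto h(y\vee m;m)$ is non-increasing. Hence the minimum in (2) is attained when $U$ and $U'$ are siblings. In that case $m_{b'w}=\mu:=a_{q-1}/K$ for $w\in U$.

Let $\psi$ be an involutive automorphism of $\mathcal T$ exchanging $b$ and $b'$. The plan $(\gamma_{\psi c',\psi c})_{c,c'}$ has the same cost as $\gamma$, and its two rates are those of $\gamma$ exchanged. By convexity, we may replace $\gamma$ by the average of these two plans.

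The resulting plan is determined by its block on $U\times U$, and its cost is twice the cost of that block. If the block has row sums $x$ and column sums $x'$, both rates equal
$$\Phi(x,x')=\sum_{c\in U}\big[h(x_c\wedge m_{bc};m_{bc})+h(x'_c\vee\mu;\mu)\big].$$
Let $\mathsf W$ be the transport distance for the metric $\tau$, between non-negative vectors of equal mass. We have shown that
$$J_q(\beta)=\min\{\Phi(x,x'):\ \mathsf W(x,x')\le\beta/2\}. \tag{8}$$

*Duality.* By Kantorovich–Rubinstein duality, the constraint in (8), equality of masses included, says that $\langle f,x-x'\rangle\le\frac\beta2\mathrm{Lip}_\tau(f)$ for all $f\in\mathbb R^U$. The convex function $\Phi$ is continuous at any feasible point $x=x'>0$. Fenchel's duality theorem therefore gives
$$J_q(\beta)=\max_f\Big\{\inf_{x,x'\ge0}\big[\Phi(x,x')+\langle f,x-x'\rangle\big]-\frac\beta2\mathrm{Lip}_\tau(f)\Big\}.$$
The infimum is $-\infty$ unless $f\ge0$. For $f\ge0$ it equals
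$$\sum_{c\in U}\big[m_{bc}(1-e^{-f_c})+\mu(1-e^{f_c})\big].$$
It is attained at $x_c=m_{bc}e^{-f_c}$ and $x'_c=\mu e^{f_c}$, and only there if $f>0$.

The objective is concave in $f$ and invariant under the automorphisms fixing $b$. We may thus take $f_c$ to depend only on the *level* of $c$, meaning the depth of $\mathrm{lca}(b,c)$. Leaves at levels $k<j$ are at distance $\tau_k$, and (3) follows.

As a maximum of non-increasing affine functions, $J_q$ is convex, non-increasing and lower semicontinuous. Hence it is continuous on $[0,\infty)$. At $\beta=0$, maximising each term separately gives $J_q^{\rm bu}$.

*Saturation.* Take the constant function $f=f^*:=\frac12\log(\bar a_q/a_{q-1})>0$. The computation above shows that $\Phi(x,x')\ge J_q^{\rm td}$ whenever the masses agree. Equality holds exactly when, for every leaf $c\in U$ of level $k$,
$$x_c=x^*_c:=e^{-f^*}a_k/K,\qquad x'_c=x'^*_c:=e^{-f^*}\bar a_q/K.$$
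These two vectors do have equal mass. By (8), $J_q(\beta)=J_q^{\rm td}$ if and only if $\beta\ge2\mathsf W(x^*,x'^*)$.

Say that $c$ is in deficit if $x^*_c<x'^*_c$, that is, if $a_k<\bar a_q$. A leaf in deficit at level $k$ is at distance $\tau_k$ from every leaf not in deficit, because the latter has a larger level. Filling the deficits from the surpluses thus costs
$$e^{-f^*}\sum_{k=q}^{d-1}\omega_k\tau_k(\bar a_q-a_k)_+=\beta_q^*/2.$$
This is optimal, as one sees by testing against the distance to the set of leaves not in deficit, which is $1$-Lipschitz. A convex non-increasing function decreases strictly until it reaches its minimum, so $J_q$ has the stated shape.

*Additions suffice.* Let $J_q^{\rm td}<1$ and $\beta>\beta_q^*$. In Appendix A.1, use this optimal plan on $U$ and $U'$. On the other classes, set $\gamma_{ww}=m_{bw}=m_{b'w}$, which changes neither the cost nor the rates. Since $f^*>0$, the vectors $k$ and $k'$ are then exactly the row and column sums of $(n_{cc'})$. No edge at $v$ is edited, and all other edits are additions. ∎

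### B.2 Proof of Theorem 3

*Proof.* Every feasible $X$ has entries in $[0,1]$, so $\langle A^H-A,X^*-X\rangle\ge0$. As in [FK01], it therefore suffices to treat $H=G$. We work on the event of Lemma 2.

Let $r=2^q$, $n=N/r$, $\lambda=p_d$, $\theta=(p_{q-1}+p_q)/2$ and $\bar p=\bar a_q\ell/N$. Denote the super-communities by $C_u$, and let $d_{iu}$ be the number of $G$-neighbours of $i$ in $C_u$. For $i\in C_u$ and $u'\ne u$, Chernoff's bound with the parameter $f^*$ of Appendix B.1 gives, for balanced $z$,
$$\mathbb P(d_{iu}-d_{iu'}\le\delta\ell\mid z)\le N^{\delta f^*-J_q^{\rm td}+o(1)} .$$
For a small constant $\delta>0$, whp all these differences therefore exceed $\delta\ell$.

*The certificate.* Let $i\in C_u$. If $i\notin\mathcal A$, put $s_i=n\theta$. Otherwise, let $s_i$ be the midpoint of $d_{iu}$ and $\max_{u'\ne u}d_{iu'}$. Put $g_i=\lambda n-s_i+\eta_u$, where $\eta_u$ is chosen so that $\sum_{i\in C_u}g_i=n^2(\lambda-\theta)$. By (G3) and (G4), $\eta_u=o(\ell)$. For $u'\ne u$, define
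$$\nu_i=g_i+d_{iu}-\lambda|C_u|=d_{iu}-s_i+o(\ell),\qquad \rho_{iu'}=\lambda|C_{u'}|-d_{iu'}-g_i=s_i-d_{iu'}+o(\ell).$$
These numbers are positive and of order $\ell$, uniformly in $i$. For $i\notin\mathcal A$, this follows from $p_{q-1}<\theta<p_q\le\bar p$. For $i\in\mathcal A$, it follows from the margin $\delta\ell$.

By the choice of $\eta_u$, the sum $\sigma_{uu'}=\sum_{i\in C_u}\rho_{iu'}=\Theta(N\ell)$ is symmetric in $u$ and $u'$. For $i\in C_u$ and $j\in C_{u'}$, set $Y_{ij}=\rho_{iu'}\rho_{ju}/\sigma_{uu'}$ if $u\ne u'$, and $Y_{ij}=0$ otherwise. Let
$$Q=\mathrm{diag}(\nu)-Y-A+\lambda\mathbf 1\mathbf 1^\top .$$
By construction, $Q\mathbf 1_{C_u}=g$ for every $u$. So $Q$ vanishes on the space $V_0$ spanned by the vectors $\mathbf 1_{C_u}-\mathbf 1_{C_{u'}}$.

*The matrix $Q$ is positive semidefinite with kernel $V_0$.* Let $x$ be a unit vector orthogonal to every $\mathbf 1_{C_u}$. On $C_u$, the vector $(\rho_{iu'})_i$ is within distance $o(\ell\sqrt N)$ of a constant vector. Hence $x^\top Yx=o(\ell)$.

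By (G1), $x^\top Ax=x^\top P'x+O(\sqrt\ell)$, where $P'_{ij}=(P_{ij}-p_q)X^*_{ij}$. The matrix $P'$ is symmetric and non-negative, with row sums $n(\bar p-p_q)+o(\ell)$. By (G4), its rows indexed by $\mathcal A$ have total Frobenius norm $O(1)$. Thus
$$x^\top Ax\le n(\bar p-p_q)\sum_{i\notin\mathcal A}x_i^2+o(\ell).$$
For $i\notin\mathcal A$ we have $\nu_i=n(\bar p-\theta)+o(\ell)$. Therefore
$$x^\top Qx\ge n(p_q-\theta)\sum_{i\notin\mathcal A}x_i^2+\sum_{i\in\mathcal A}\nu_ix_i^2-o(\ell)=\Omega(\ell).$$

Now let $e=\mathbf 1/\sqrt N$. Since $Q\mathbf 1=rg$, we have $e^\top Qe=N(\lambda-\theta)=\Omega(\ell)$. Moreover $x^\top Qe=o(\ell)$, because $g$ is within distance $o(\ell\sqrt N)$ of a constant vector. So $Q$ is positive definite on the span of $e$ and all such $x$, and this span is a complement of $V_0$.

*Uniqueness.* The columns of $X^*-\mathbf 1\mathbf 1^\top/r$ lie in $V_0$, and $\langle Y,X^*\rangle=0$. Hence every feasible $X$ satisfies
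$$\langle A-\lambda\mathbf 1\mathbf 1^\top,X^*-X\rangle=\langle Y,X\rangle+\langle Q,X-\mathbf 1\mathbf 1^\top/r\rangle\ge0 .$$
Suppose that equality holds. The first term forces $X$ to vanish between different super-communities. The second forces the columns of $X-\mathbf 1\mathbf 1^\top/r$ to lie in $V_0$, so each column of $X$ is constant on each $C_u$. Since $X_{ii}=1$, we conclude that $X=X^*$. ∎
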